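# Corralling Bandit Algorithms with a Pair of Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Agarwal, Luo, Neyshabur and Schapire (2017) that one master algorithm can combine many bandit algorithms and compete with each stable one as if it had been run alone. The difficulty is to obtain a negative regret term proportional to the largest inverse probability ever assigned to that algorithm. We obtain this term with a master that keeps two weights per base algorithm and multiplies a single weight in each round. Its analysis consists of three short observations and uses no mirror descent, regularizer or earlier regret bound. The same three steps also prove the theorem for the original CORRAL algorithm, with its parameters unchanged.

## 1 Introduction

We consider the task of running $M$ bandit algorithms under one master for $T$ rounds, so that the master does nearly as well as any of them would have done alone. Our goal is a short proof, from first principles, that this is possible.

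To see the obstacle, suppose that one base algorithm starts badly but would eventually become the best. The master follows it rarely, so it receives little feedback and its regret grows. Agarwal et al. (2017) measure this damage through $\rho$, the largest inverse probability with which the algorithm is sampled. Their master, CORRAL, compensates with a term of order $-\rho/(\eta\ln T)$ in its own regret, where $\eta$ is its learning rate. It combines log-barrier mirror descent (Foster et al., 2016) with increasing learning rates (Bubeck et al., 2017). The proof uses Bregman projections, a time-varying mirror map and a comparator shifted into the interior of the simplex.

The closest later work, and the simplest route we know of, is by Foster et al. (2020). They replace the increasing learning rates by a bias added to Follow-the-Regularized-Leader, and improve logarithmic factors. Luo et al. (2022) and Dann et al. (2023) develop this idea further. These arguments need a regret analysis of the underlying regularized method as well as a bound on the cost of the bias. Separately, Zimmert and Marinov (2024) show that a linearization of log-barrier mirror descent, LB-Prod, can update probabilities multiplicatively from raw losses. It changes every coordinate in order to stay on the simplex, and its guarantee has no term in $\rho$. Reciprocal probabilities also serve as Lyapunov functions for policy gradient methods (Walton, 2020).

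We present a master called RATCHET, in which every base algorithm owns two weights and is sampled in proportion to the larger. After observing a loss $c$, the master multiplies the sampled weight by $e^{\eta(b-c)}$. The baseline $b$ is $1$ if the larger weights sum to at most one, and $0$ otherwise. The proof has three steps:

1. The reciprocals of an algorithm's weights track its loss relative to the baseline.
2. The logarithms of all the weights track the master's loss relative to the baseline.
3. The smaller weight of a pair never increases, so its final reciprocal controls $\rho$.

Updating from raw losses follows LB-Prod, and the second weight does the job of the bias of Foster et al. (2020). To our knowledge, the binary baseline and the pair of weights are new. The baseline removes the projection step, and the pair removes any separate accounting for the negative term.

Because the theorem of Agarwal et al. names a particular algorithm, we also carry out the three steps for CORRAL itself. The two proofs are independent of each other.

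**Theorem 1 (informal).** *Under either master, the regret with respect to any base algorithm is at most $\tilde O(M/\eta+\eta T)-\mathbb E[\rho]/(\kappa\eta)$, where $\kappa=e$ for RATCHET and $\kappa=20\ln T$ for CORRAL.*

## 2 Formal Setup

We use the model of Agarwal et al. (2017), with $T\ge2$. On each round $t=1,\dots,T$:

1. the environment shows side information $x_t\in\mathcal X$;
2. the learner chooses $\theta_t\in\Theta$ while the environment chooses $f_t:\Theta\times\mathcal X\to[0,1]$;
3. the learner suffers $f_t(\theta_t,x_t)$ and sees only this number.

The environment $\mathcal E$ may be randomized and may depend on all earlier rounds.

There are $M$ base algorithms $\mathcal B_1,\dots,\mathcal B_M$. Given $x_t$, algorithm $\mathcal B_j$ suggests a decision $\theta_t^j$ from its decision space $\Theta_j\subset\Theta$. The master draws $i_t$ from a distribution $q_t$ determined by the past, and plays $\theta_t=\theta_t^{i_t}$. It then sends each $\mathcal B_j$ the feedback $f_t^j(\theta_t^j,x_t)$, where
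$$f_t^j=\frac{\mathbf 1\{i_t=j\}}{q_{t,j}}\,f_t .$$
We want to bound
$$\mathrm{Reg}_i=\sup_{\theta\in\Theta_i}\mathbb E\left[\sum_{t=1}^T f_t(\theta_t,x_t)-f_t(\theta,x_t)\right].$$

Write $c_{t,j}=f_t(\theta_t^j,x_t)\in[0,1]$. The total losses of $\mathcal B_j$ and of the master are
$$L_j=\sum_{t=1}^T c_{t,j},\qquad L=\sum_{t=1}^T c_{t,i_t}.$$
We let $\mathbb E_t$ denote expectation over the draw of $i_t$, given the past, $x_t$, $f_t$ and the current suggestions.

## 3 Assumption and Algorithms

### 3.1 The Stability Assumption

Agarwal et al. show that without some assumption on the base algorithms, every master can be forced to have linear regret. We make exactly their assumption.

An environment *induced from $\mathcal E$ by importance weighting* chooses a probability $\pi_t$ on each round. With probability $\pi_t$, it forwards the learner's decision to $\mathcal E$ and uses the loss function $f_t'=f_t/\pi_t$. Otherwise it forwards an arbitrary decision and uses $f_t'=0$.

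**Definition 2** (Agarwal et al., 2017). Let $\alpha\in(0,1]$ and let $\mathcal R:\mathbb N_+\to\mathbb R_+$ be non-decreasing. An algorithm with decision space $\Theta_0$ is *$(\alpha,\mathcal R)$-stable* with respect to $\mathcal E$ if its regret under $\mathcal E$ is at most $\mathcal R(T)$ and, in every induced environment,
$$\sup_{\theta\in\Theta_0}\mathbb E\left[\sum_{t=1}^T f_t'(\theta_t,x_t)-f_t'(\theta,x_t)\right]\le\mathbb E[\rho^\alpha]\,\mathcal R(T),\qquad\text{where }\rho=\max_{t\le T}\frac1{\pi_t}.$$

### 3.2 Our Algorithm

Each $\mathcal B_j$ has an active weight $u_j$ and a reserve weight $v_j\le u_j$.

> **Algorithm 1: RATCHET**
>
> **Input:** learning rate $\eta\in(0,1]$. Set $u_{1,j}=v_{1,j}=1/M$ for all $j$.
>
> For $t=1,\dots,T$:
>
> 1. Let $W_t=\sum_j u_{t,j}$, $\;q_{t,j}=u_{t,j}/W_t$ and $b_t=\mathbf 1\{W_t\le1\}$.
> 2. Draw $i_t\sim q_t$, play, and send feedback as in Section 2.
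> 3. Multiply the active weight of $i_t$ by $e^{\eta(b_t-c_{t,i_t})}$. If it is now below its reserve, swap the two. All other weights stay the same.

For this master we set $\rho_{T,i}=\max_{t\le T}1/q_{t,i}$.

The reserve is what protects an algorithm that starts badly. On the way down, its losses must push down both of its weights. On the way back up, only one weight has to recover, and the other keeps a record of the fall.

### 3.3 The Original Algorithm

We recall CORRAL in our notation.

> **Algorithm 2: CORRAL** (Agarwal et al., 2017)
>
> **Input:** learning rate $\eta>0$. Set $\beta=e^{1/\ln T}$, and for all $j$ set $p_{1,j}=q_{1,j}=1/M$, $\;\eta_{1,j}=\eta$ and $\rho_{1,j}=2M$.
>
> For $t=1,\dots,T$:
>
> 1. Draw $i_t\sim q_t$, play, and send feedback as in Section 2. Let $\ell_{t,j}=c_{t,j}\mathbf 1\{i_t=j\}/q_{t,j}$.
> 2. Choose $\lambda_t\ge0$ so that the following defines a positive probability vector $p_{t+1}$:
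> $$\frac1{p_{t+1,j}}=\frac1{p_{t,j}}+\eta_{t,j}(\ell_{t,j}-\lambda_t).\tag{1}$$
> 3. Set $q_{t+1,j}=(1-\frac1T)\,p_{t+1,j}+\frac1{MT}$.
> 4. For each $j$ with $1/q_{t+1,j}>\rho_{t,j}$, set $\rho_{t+1,j}=2/q_{t+1,j}$ and $\eta_{t+1,j}=\beta\eta_{t,j}$. For every other $j$, keep both values.

The number $\lambda_t$ exists and is unique. Indeed, $\sum_jp_{t+1,j}$ is at most one at $\lambda_t=0$, and increases continuously to infinity over the range where all entries are positive. The threshold $\rho_{T,i}$ lies between $\max_{t\le T}1/q_{t,i}$ and twice that value.

## 4 Main Results

We state the general bound first and then its two consequences. Throughout, let
$$H=\frac{2M}{\eta}\left(1+\ln\Big(1+\frac{\eta T}{M}\Big)\right).$$

**Theorem 3.** *Suppose $\mathcal B_i$ is $(\alpha_i,\mathcal R_i)$-stable with respect to $\mathcal E$. Then under $\mathcal E$, RATCHET satisfies*
$$\mathrm{Reg}_i\le H+\eta T-\frac{\mathbb E[\rho_{T,i}]}{e\,\eta}+\mathbb E[\rho_{T,i}^{\alpha_i}]\,\mathcal R_i(T),$$
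*and CORRAL satisfies*
$$\mathrm{Reg}_i\le H+20\eta T+1-\frac{\mathbb E[\rho_{T,i}]}{20\,\eta\ln T}+\mathbb E[\rho_{T,i}^{\alpha_i}]\,\mathcal R_i(T).$$

The main theorem of Agarwal et al., with the logarithmic factors from their proof made explicit, is the bound
$$O\!\left(\frac{M\ln T}{\eta}+\eta T\right)-\frac{\mathbb E[\rho_{T,i}]}{40\,\eta\ln T}+\mathbb E[\rho_{T,i}^{\alpha_i}]\,\mathcal R_i(T)$$
for CORRAL. Since $H+1=O(M\ln T/\eta+\eta T)$, the second part of Theorem 3 gives this statement for every $\eta>0$. The first part gives the same guarantee with a negative term larger by a factor of order $\ln T$.

Nothing is lost by requiring $\eta\le1$ in RATCHET. For $\eta>1$ we let it sample uniformly. Then $\rho_{T,i}=M$, and the bound holds because its right-hand side exceeds $T$.

When $\alpha_i=1$, a small enough learning rate lets the negative term cancel the last term entirely.

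**Theorem 4.** *In the setting of Theorem 3, suppose $\alpha_i=1$ and $R\ge\mathcal R_i(T)$. With $\eta=\min\{1/(40R\ln T),\sqrt{M/T}\}$, both masters satisfy*
$$\mathrm{Reg}_i=\tilde O\big(\sqrt{MT}+MR\big).$$

When $\alpha_i<1$, we obtain a bound for every learning rate.

**Theorem 5.** *In the setting of Theorem 3, suppose $\alpha_i<1$. Then both masters satisfy*
$$\mathrm{Reg}_i=\tilde O\left(\frac M\eta+\eta T+\mathcal R_i(T)^{\frac1{1-\alpha_i}}\,\eta^{\frac{\alpha_i}{1-\alpha_i}}\right).$$

All proofs are in Appendix A.

## 5 Applications

Theorems 4 and 5 are the bounds from which Agarwal et al. derive their applications, so RATCHET can be used there too. We give one example, which follows by substitution into Theorem 5.

**Corollary 6.** *Run either master with $M=2$ and $\eta=1/\sqrt T$.*

1. *If $\mathcal B_1$ is $(\frac12,\tilde O(\sqrt T))$-stable with respect to the environment, then $\mathrm{Reg}_1=\tilde O(\sqrt T)$.*
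2. *If $\mathcal B_2$ is $(\frac13,\tilde O(T^{2/3}))$-stable with respect to the environment, then $\mathrm{Reg}_2=\tilde O(T^{3/4})$.*

These are the parameters of their contextual bandit example. There $\mathcal B_1$ is designed for i.i.d. data, and $\mathcal B_2$ for i.i.d. contexts with adversarial losses.

## 6 Conclusion and Open Problems

We have shown that the corralling theorem follows from tracking the reciprocals and the logarithms of the master's weights against a common baseline. With a binary baseline and two weights per algorithm, each of these calculations takes a few lines.

Our bound keeps the factor $\ln(1+\eta T/M)$ in $H$, and we do not claim to match the logarithmic factors of Foster et al. (2020). We leave open whether an equally simple update can remove this factor when $\alpha_i<1$.

## Appendix A. Proofs of Main Results

We first bound each master's regret with respect to a base algorithm. These bounds assume nothing about the base algorithms.

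**Lemma 7.** *For every $i$, RATCHET satisfies*
$$\mathbb E[L-L_i]\le H+\eta T-\frac{\mathbb E[\rho_{T,i}]}{e\,\eta}.$$

**Proof.** Let $B=\sum_tb_t$, $\;S_{t,j}=1/u_{t,j}+1/v_{t,j}$ and $S_j=S_{T+1,j}$. A swap changes neither the sum of the reciprocals of a pair nor its product.

*Step 1: reciprocals.* Pair $j$ is updated with probability $u_{t,j}/W_t$, so
$$\mathbb E_t[S_{t+1,j}-S_{t,j}]=\frac{e^{\eta(c_{t,j}-b_t)}-1}{W_t}\le e^{\eta(c_{t,j}-b_t)}-1\le\eta(c_{t,j}-b_t)+\eta^2.$$
The first inequality holds because, by the choice of $b_t$, the numerator is nonpositive when $W_t\le1$ and nonnegative when $W_t>1$. The second uses $e^z-1\le z+z^2$ for $|z|\le1$. Summing over $t$,
$$\mathbb E[S_j]\le 2M+\eta\,\mathbb E[L_j-B]+\eta^2T.\tag{2}$$
In particular, $\mathbb E[S_j]\le2M+2\eta T$.

*Step 2: logarithms.* Round $t$ multiplies the product of all $2M$ weights by exactly $e^{\eta(b_t-c_{t,i_t})}$. Together with the AM–GM inequality, this gives
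$$\eta(L-B)=\sum_j\ln\frac1{M^2u_{T+1,j}\,v_{T+1,j}}\le2\sum_j\ln\frac{S_j}{2M}.$$
By Jensen's inequality and Step 1,
$$\eta\,\mathbb E[L-B]\le2M\ln(1+\eta T/M).\tag{3}$$

*Step 3: the largest inverse probability.* In round $t$, the maximum of a pair grows by at most a factor $e^{\eta b_t}$. So $W_t$ can increase only when $W_t\le1$, and hence $W_t\le e^\eta\le e$ always. The minimum of a pair never increases, so $u_{t,i}\ge v_{t,i}\ge v_{T+1,i}\ge1/S_i$. Therefore
$$\rho_{T,i}=\max_{t\le T}\frac{W_t}{u_{t,i}}\le e\,S_i.\tag{4}$$

Add (2) with $j=i$ to (3). The baseline $B$ cancels, and (4) gives the claim. ∎

For CORRAL, the normalizer $\lambda_t$ serves as the baseline, and $S_j$ becomes a weighted average of reciprocals over time. Reciprocals and logarithms are also the two parts of the log-barrier divergence used by Agarwal et al. Treating them separately lets us work directly from (1). The bound on the learning rates and the use of their last increase in Step 3 are their ideas, which we prove again here.

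**Lemma 8.** *For every $i$, CORRAL satisfies*
$$\mathbb E[L-L_i]\le H+20\eta T+1-\frac{\mathbb E[\rho_{T,i}]}{20\,\eta\ln T}.$$

**Proof.** A threshold starts at $2M$, at least doubles whenever it changes, and never exceeds $2MT$. Hence $\eta_{t,j}\le\beta^{\log_2T}\eta\le5\eta$. Also $p_{t,j}\le2q_{t,j}$, since $T\ge2$.

Let $a_{t,j}=\eta/\eta_{t,j}-\eta/\eta_{t+1,j}$ for $t<T$, and let $a_{T,j}=\eta/\eta_{T,j}$. For each $j$, these numbers are nonnegative and sum to one. For any sequence $(z_t)$, summation by parts gives
$$\sum_{t=1}^T\frac{\eta}{\eta_{t,j}}(z_{t+1}-z_t)=\sum_{t=1}^Ta_{t,j}z_{t+1}-z_1.\tag{5}$$
Put $B=\sum_t\lambda_t\ge0$ and $S_j=\sum_ta_{t,j}/p_{t+1,j}$.

*Step 1: reciprocals.* Taking $z_t=1/p_{t,j}$ in (5) and using (1) gives $S_j=M+\eta\sum_t(\ell_{t,j}-\lambda_t)$. Since $\mathbb E_t[\ell_{t,j}]=c_{t,j}$,
$$\mathbb E[S_j]=M+\eta\,\mathbb E[L_j-B].\tag{6}$$
In particular, $\mathbb E[S_j]\le M+\eta T$.

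*Step 2: logarithms.* By (1),
$$\eta_{t,j}\,p_{t+1,j}(\ell_{t,j}-\lambda_t)=1-\frac{p_{t+1,j}}{p_{t,j}}\le\ln\frac{p_{t,j}}{p_{t+1,j}}.$$
Multiply by $\eta/\eta_{t,j}$ and sum over $t$ and $j$. Applying (5) with $z_t=\ln\frac1{Mp_{t,j}}$ and then concavity of the logarithm, we get
$$\eta\Big(\sum_tp_{t+1,i_t}\ell_{t,i_t}-B\Big)\le\sum_j\sum_ta_{t,j}\ln\frac1{Mp_{t+1,j}}\le\sum_j\ln\frac{S_j}M.$$
To relate the left-hand side to $L$, let $k=i_t$. As $\lambda_t\ge0$ and $p_{t,k}\ell_{t,k}\le2$, equation (1) gives $p_{t+1,k}\ge p_{t,k}/(1+10\eta)\ge(1-10\eta)p_{t,k}$. Hence
$$c_{t,k}=q_{t,k}\ell_{t,k}\le p_{t,k}\ell_{t,k}+\frac{\ell_{t,k}}{MT}\le p_{t+1,k}\ell_{t,k}+20\eta+\frac{\ell_{t,k}}{MT}.$$
Since $\mathbb E_t[\ell_{t,i_t}]=\sum_jc_{t,j}\le M$, Jensen's inequality and Step 1 yield
$$\eta\,\mathbb E[L-B]\le M\ln(1+\eta T/M)+20\eta^2T+\eta.\tag{7}$$

*Step 3: the largest inverse probability.* If $\rho_{T,i}>2M$, let $t<T$ be the round in which this value was set. Then
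$$\frac1{p_{t+1,i}}\ge\frac1{2q_{t+1,i}}=\frac{\rho_{T,i}}4,\qquad a_{t,i}=(\beta-1)\frac{\eta}{\eta_{t+1,i}}\ge\frac1{5\ln T}.$$
This term of $S_i$ alone is at least $\rho_{T,i}/(20\ln T)$. If instead $\rho_{T,i}=2M$, then $\rho_{T,i}/(20\ln T)\le M$. In both cases,
$$\frac{\rho_{T,i}}{20\ln T}\le S_i+M.\tag{8}$$

Add (6) with $j=i$ to (7). Again $B$ cancels, and (8) gives the claim. ∎

It remains to bring in stability, for which we use the same decomposition as Agarwal et al.

**Proof of Theorems 3, 4 and 5.** Under either master, $\mathcal B_i$ faces an induced environment with $\pi_t=q_{t,i}$ and $f_t'=f_t^i$, and $\max_{t\le T}1/\pi_t\le\rho_{T,i}$. Since $\mathbb E_t[f_t^i]=f_t$, stability gives, for every $\theta\in\Theta_i$,
$$\mathbb E\Big[L_i-\sum_tf_t(\theta,x_t)\Big]=\mathbb E\Big[\sum_tf_t^i(\theta_t^i,x_t)-f_t^i(\theta,x_t)\Big]\le\mathbb E[\rho_{T,i}^{\alpha_i}]\,\mathcal R_i(T).$$
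Adding Lemma 7 or Lemma 8 proves Theorem 3.

Both bounds have the form $\tilde O(M/\eta+\eta T)+\mathbb E[g(\rho_{T,i})]$, where
$$g(r)=r^{\alpha_i}\mathcal R_i(T)-\frac r{\kappa\eta},\qquad\kappa\in\{e,\;20\ln T\}.$$
In Theorem 4, the choice of $\eta$ makes $g\le0$ and $M/\eta+\eta T\le2\sqrt{MT}+40MR\ln T$, which proves that theorem.

If $\alpha_i<1$, then $g(r)>0$ requires $r<(\kappa\eta\,\mathcal R_i(T))^{1/(1-\alpha_i)}$. Substituting this into the first term of $g$ shows that, for all $r>0$,
$$g(r)\le\mathcal R_i(T)^{\frac1{1-\alpha_i}}(\kappa\eta)^{\frac{\alpha_i}{1-\alpha_i}}.$$
This proves Theorem 5. ∎
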